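# A Short Lattice Proof of the Entropy Bound for Classification Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**—Beiu and De Pauw stated that any dichotomy of $m$ examples from $\mathbb R^n$, $n\ge2$, can be solved with fewer than $mb/2$ bits. Here $b=n\{\lceil\log_2(D/d)\rceil+2\}$, and $d>0$ and $D$ are the least and greatest distances between the two classes. We give a short, self-contained proof of this bound with the same constants. Each example is rounded to a lattice due to Rogers, and its coordinates are reduced modulo a power of two. The argument needs no volume computation and avoids two gaps in the original proof. The two-sided estimate on network *size* that was derived from the bound is false in general. For threshold neurons with real weights and fan-in at most $\Delta$, we prove it when $9\le\Delta^2\le2b/3$ and refute it when $\Delta=2$ or $\Delta^2\ge3b/2$.

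**Keywords**—classification problems, entropy, lattices, neural networks, *size* complexity.

## 1. Introduction

A neural network (NN) that classifies a finite data-set has to retain enough information to tell the classes apart. This raises two questions:

- how many bits suffice to describe a correct classifier;
- how many neurons suffice to compute one.

Beiu and De Pauw [4] gave an explicit bound for the first question and used it to estimate the answer to the second. Their argument encloses one class in the intersection of two balls, computes the volume of that intersection, and compares it with the volume of a small cube.

We prove their bound on the *number-of-bits* without enclosing the data in anything. Two points cannot be examples of opposite classes if they are closer than $d$, and they cannot be if they are farther apart than $D$. Code words may therefore be reused periodically throughout the space, and counting them becomes trivial.

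Section 2 fixes the notation, and Section 3 describes earlier work, including the sources of our tools. Section 4 begins with the proof, which consists of Propositions 1 and 2. Two independent supplements follow: a short derivation of the volume estimate of [4], and an examination of its *size* estimate.

## 2. Notations

A *dichotomy* is a pair of disjoint, nonempty, finite subsets of $\mathbb R^n$, where $n\ge2$. These are the $m_+$ positive and the $m_-$ negative examples, and $m=m_++m_-$. Let $d$ and $D$ be the minimum and the maximum of the Euclidean distance $|x-y|$ over positive $x$ and negative $y$. Logarithms are binary, and we put

$$k=\lceil\log(D/d)\rceil\ge0,\qquad b=n(k+2)\ge4. \tag{1}$$

A *quantizer* assigns a binary word $c(z)$ to each $z\in\mathbb R^n$. A dichotomy is *solved* by naming one class and giving a list of words, such that an example belongs to that class exactly when its word is on the list. The *number-of-bits* is the length of this description.

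As in [4], the quantizer and the choice of coordinates are not counted. Our quantizer depends only on $n$, $d$ and $k$. Like [4], we put the origin at an example, but we shall see that this can be avoided.

A *lattice* $\Lambda$ is a discrete additive subgroup spanning $\mathbb R^n$, or equivalently the set of integer combinations of a basis of $\mathbb R^n$. We write

$$\lambda=\min_{v\in\Lambda\setminus\{0\}}|v|,\qquad \rho=\max_{z\in\mathbb R^n}\operatorname{dist}(z,\Lambda).$$

A *threshold neuron* computes $[\sum_i w_iz_i+\theta\ge0]$ with real $w_i$ and $\theta$, where $[P]$ is 1 if $P$ holds and 0 otherwise. A *threshold NN* is an acyclic network of such neurons, and its *size* is their number. It has *fan-in* $\Delta$ if each neuron has at most $\Delta$ inputs. It solves a dichotomy if it outputs 1 on the positive examples and 0 on the negative ones.

## 3. Previous Results

Early bounds counted neurons directly. For instance, Baum [2] showed that $\lceil m/n\rceil$ hidden neurons suffice for points in general position. Beiu [3] counted bits instead, arriving at $mn(k+5/2)$. Beiu and De Pauw [4, Proposition 2] improved this to

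$$\#bits<\frac{mn\{\lceil\log(D/d)\rceil+2\}}{2}=\frac{mb}{2}. \tag{2}$$

From (2) they inferred [4, Proposition 3] that every dichotomy is solved by a NN of fan-in $\Delta$ with

$$\frac{mb}{\Delta^2\log\Delta}<size<\frac{mb}{\Delta^2}. \tag{3}$$

Their argument for (2) uses three geometric cases to place one class in a *lens*, the intersection of two balls of radius $D$ whose centres are $D$ apart. The volume $V(D,n)$ of the lens is expressed through a trigonometric integral and the gamma function. Stirling's formula then gives

$$\log\frac{V(D,n)}{(d/\sqrt n)^n}<n\log(D/d)+1.8396\,n. \tag{4}$$

The left side, rounded up, is charged to each example of the smaller class. This leaves two gaps.

- A region can meet more grid cubes than the quotient of the volumes, so (4) does not by itself provide a code.
- The smaller class need not lie in a lens. Take the classes $\{\pm e_1\}$ and $\{0,\pm e_2/2\}$, where $e_1,e_2$ are coordinate vectors. Then $D=\sqrt5/2$. A lens has diameter at most $\sqrt3D<2$ (see the proof of Proposition 3), so it cannot contain both $e_1$ and $-e_1$.

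The volume approach is continued in [5], and Draghici and Beiu [7] state the bound with the weaker factor $\max(m_+,m_-)$ in place of $m/2$. We know of no earlier proof of (2) that closes these gaps. For pairwise $\delta$-separated points on the unit sphere, Rajput et al. [11] obtain $O(m+\log n+\log\log(1/\delta))$ bits with general descriptions of classifiers. That order of growth is better, but it does not give the explicit inequality (2) for every data-set.

Our tools are known from other subjects.

- Proposition 1 and its greedy proof are due to Rogers [12]; see also Micciancio [10].
- Labelling lattice points modulo a multiple of the lattice underlies the Voronoi codes of Conway and Sloane [6].
- Periodic colourings that avoid a given distance were used by Larman and Rogers [9]. The closest work is that of Arman, Bondarenko, Prymak and Radchenko [1, Proposition 6 and Remark 7]. They use inequality (5) below and note that $4^n$ colours suffice, which corresponds to our case $D=d$. Ivanov and Glushkova [8, Proposition 2.1 and Theorem 4.4] treat intervals of distances and record the separation $(q-1)\lambda$ that appears below.

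Our contribution to (2) is the observation that these tools yield it directly, with exactly its constants. We prove the facts we need from them.

## 4. Entropy Bounds

We first find a lattice that leaves no holes much larger than its minimum distance.

**Proposition 1 (Rogers).** *There is a lattice in $\mathbb R^n$ with $2\rho<3\lambda$.*

*Proof.* Consider the lattices that contain $\mathbb Z^n$ and have $\lambda\ge1$. Each has at most $n^n$ points in $[0,1)^n$, since a cube of side $1/n$ holds at most one. Choose $\Lambda$ with the most such points. It is maximal under inclusion among these lattices.

Take $z$ at distance $\rho$ from $\Lambda$, and $v\in\Lambda$ with $|3z-v|\le\rho$. The point $u=v/3$ is within $\rho/3$ of $z$, so its distance from $\Lambda$ is at least $2\rho/3>0$. Since $3u\in\Lambda$, the set

$$\Lambda\cup(\Lambda+u)\cup(\Lambda-u)$$

is a strictly larger lattice, and its new vectors have length at least $2\rho/3$. By maximality one of them is shorter than 1. Hence $2\rho/3<1\le\lambda$. $\square$

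Rounding to this lattice gives the main result.

**Proposition 2.** *Every dichotomy of $m$ examples from $\mathbb R^n$, $n\ge2$, is solved with*

$$\#bits<\frac{mn\{\lceil\log(D/d)\rceil+2\}}{2}.$$

*Proof.* Scale the lattice of Proposition 1 so that $2\rho<d<3\lambda$, fix a basis of it, and put $q=2^{k+2}$. Let $p(z)$ be a lattice point nearest to $z$, with ties broken lexicographically. The word $c(z)$ consists of the $n$ integer coordinates of $p(z)$ reduced modulo $q$, so it has $b$ bits.

For $v\in\Lambda$, expanding $|z-p(z)|^2\le|z-p(z)\pm v|^2$ gives

$$|\langle z-p(z),v\rangle|\le|v|^2/2. \tag{5}$$

Suppose that $c(x)=c(y)$, that is, $p(x)-p(y)=qv$ for some $v\in\Lambda$.

- If $v=0$, then $|x-y|\le2\rho<d$.
- If $v\ne0$, then (5), applied to $x$ and to $y$, gives $\langle x-y,v\rangle\ge(q-1)|v|^2$. By Cauchy–Schwarz,
$$|x-y|\ge(q-1)\lambda\ge3\cdot2^k\lambda>2^kd\ge D.$$

Thus examples of opposite classes never share a word, and the words of the smaller class solve the dichotomy. Place the origin at an example of that class, so that its word is zero and need not be written. Allowing one bit to name the class, we have

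$$\#bits\le1+(m/2-1)\,b<mb/2.\qquad\square$$

This completes the proof of (2). We add two remarks.

- The word length $b$ is still the logarithm of a quotient of volumes, as in [4]. The torus $\mathbb R^n/q\Lambda$ replaces the lens, and the nearest-point cell replaces the cube. These cells tile the torus, so the quotient $q^n$ is now an exact count.
- The strict inequality also holds with the origin fixed in advance. Let the smaller class (the positive one in case of a tie) have $t$ distinct words. If $t<m/2$, then $1+tb<mb/2$. If $t=m/2\ge2$, no class bit is needed, and the set of words is one of $\binom{2^b}{t}\le2^{tb-1}$ possibilities. If $m=2$, give a position where the two words differ and the positive example's bit there. This specifies a suitable set of words with $\lceil\log b\rceil+1<b$ bits. The length of the description distinguishes the three cases.

We did not use estimate (4), but it too has a short proof, by the standard comparison of a ball with a Gaussian.

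**Proposition 3.** *The volume of the lens satisfies $V(D,n)\le(3\pi eD^2/(2n))^{n/2}$. In particular, (4) holds.*

*Proof.* Put the centres at $\pm a$, where $|a|=D/2$. Adding $|z-a|^2\le D^2$ and $|z+a|^2\le D^2$ gives $|z|^2\le3D^2/4$ on the lens. Therefore

$$V(D,n)\le\int_{\mathbb R^n}\exp\Big(\frac n2-\frac{2n|z|^2}{3D^2}\Big)\,dz=\Big(\frac{3\pi eD^2}{2n}\Big)^{n/2}.$$

Finally, $\frac12\log(3\pi e/2)<1.8396$. $\square$

We turn to the *size* estimate (3). Its derivation in [4] amounts to a division. Suppose that a budget of $mb/2$ bits is spent on neurons with $\Delta$ weights of $w$ bits each, where $\Delta/2<w<(\Delta\log\Delta)/2$. The budget then pays for $mb/(2\Delta w)$ neurons, and this number lies in the interval (3).

That calculation applies unchanged to our bound. However, it does not show that so many neurons can solve the dichotomy, and in general they cannot. For $m=2$ and $\Delta=n\ge4$, (3) demands $size<4/n\le1$, which is impossible for any activation function. The next result locates, up to a factor $3/2$, the fan-in beyond which (3) fails for threshold NNs. Its construction follows the familiar idea of converting a decision tree into a network [13].

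**Proposition 4.** *Fix integers $n\ge2$, $k\ge0$ and $\Delta\ge2$, and let $b=n(k+2)$.*

*(i) If $9\le\Delta^2\le2b/3$, every dichotomy with parameters $n,k$ is solved by a threshold NN of fan-in $\Delta$ satisfying (3).*

*(ii) If $\Delta=2$ or $\Delta^2\ge3b/2$, some dichotomy with parameters $n,k$ is solved by no such NN.*

*Proof.* (i) We show by induction that any 0/1 labelling of $m\ge2$ distinct points is computed by at most $3m/2-2$ threshold neurons of fan-in 3. For $m=2$, one neuron reading one coordinate suffices.

Let $m\ge3$. Choose a function $\ell(z)=\pm(z_i-\tau)$ that vanishes at none of the points and splits them into sets $A$, where $\ell>0$, and $B$, where $\ell<0$, with $|A|\ge|B|\ge1$. Let $M$ exceed $|\ell|$ at all the points. Since $|A|\ge2$, induction gives a network whose output $g$ is correct on $A$. The neurons

$$f_0=[\ell+M(g-1)\ge0],\qquad f_1=[-\ell+Mg\ge0]$$

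both agree with $g$ on $A$. On $B$ they equal 0 and 1 respectively.

If $|B|=1$, one of these two neurons completes the network, whose size is then at most $3(m-1)/2-1<3m/2-2$. Otherwise, induction gives a network whose output $h$ is correct on $B$. The neuron

$$[-\ell+M(h-1)+2Mf_0\ge0]$$

has inputs $z_i,h,f_0$, and it agrees with $g$ on $A$ and with $h$ on $B$. The total size is at most $(3|A|/2-2)+(3|B|/2-2)+2=3m/2-2$. This completes the induction.

Now put $U=mb/\Delta^2$, so that $U\ge3m/2\ge3$. Append neurons that copy the output until the size is $\lceil U\rceil-1$. Since $\log\Delta>3/2$,

$$\frac{U}{\log\Delta}<\frac{2U}{3}\le U-1\le size<U.$$

(ii) For $\Delta=2$ the two ends of (3) coincide. For $\Delta^2\ge3b/2$, take the positive example $0$ and the negative examples $-e_1$ and $2^ke_1$. Then $m=3$, $d=1$ and $D=2^k$, and (3) demands $size<2$. A single threshold neuron cannot solve this dichotomy, because the set on which it outputs 0 is convex. $\square$

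The left side of (3) is met here by adding redundant neurons. It is not a lower bound on the number needed, since the construction uses fewer than $3m/2$ neurons however large $b$ is.

## 5. Conclusions

The entropy bound (2) holds for every dichotomy, with its original constants. Its proof takes one maximality argument and one inner-product inequality. These replace the geometric case analysis, the integration, the gamma function and Stirling's formula. The proof also explains the additive constant 2: Rogers' ratio is 3, and $3\cdot2^k+1\le2^{k+2}$.

The construction is finite, as the lattice is reached from $\mathbb Z^n$ by repeating the enlargement in Proposition 1. We do not claim that building the lattice, or rounding to it, is efficient.

The *size* estimate (3) cannot be proved for all fan-ins, because it is false as stated. For threshold NNs, Proposition 4 decides it except when $\Delta\ge3$ and $2b/3<\Delta^2<3b/2$. We have not settled that range.
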